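# Invariance Forces Bagging: A Characterization of Bagged Posteriors for Discrete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under misspecification, posterior model probabilities can swing between zero and one across replicate datasets. Averaging the posterior over resampled datasets ("BayesBag") is one of several proposed remedies. We show that, for finite alphabets and finite lists of strictly positive models, it is the only kind of remedy that keeps three invariances of Bayes' rule. These are that merging models adds their probabilities, that an irrelevant variable has no effect, and that pooling unobserved values has no effect. Suppose a rule is defined for all such problems, uses each model only through its prior probability and its law for the $N$ observations, and respects the invariances up to $\varepsilon$ in total variation. Then it is within $6\varepsilon$ of a bagged posterior whose resampling distribution depends on neither the data nor the models. This holds for every $N$, for both conditionally i.i.d. and dependent models. Continuous, exactly invariant rules that may also use the parameter priors are bagged posteriors with real weights. As a consequence, an exactly invariant rule with worst-case sampling standard deviation $\rho$ is, up to constants, no more accurate than Bayes with $\rho^2N$ observations in every correctly specified, conditionally i.i.d. problem. We also find the possible limit laws for nearly tied simple models, when the weights are nonnegative and permutation invariant and the rule is asymptotically unbiased at ties.

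## 1 Introduction

Posterior model probabilities are computed as if one of the candidate models had generated the data. When none did, and two of them fit about equally well, the posterior tends to give nearly all its mass to one of the two at random (Berk, 1966; Yang and Zhu, 2018). Two studies of the same population can then be confident of opposite conclusions.

Huggins and Miller (2023) showed that bagging repairs this behavior. Write $Q(m\mid x)$ for the posterior probability of model $m$ given $x=(x_1,\dots,x_N)$. Let $x_w$ be the dataset in which $x_n$ appears $w_n$ times. For a distribution $\nu$ on count vectors, which we call a *design*, the *bagged posterior* is

$$
Q^*_\nu(m\mid x)=\sum_w \nu(w)\,Q(m\mid x_w). \tag{1}
$$

Their method takes $\nu$ to be the law of $M$ draws with replacement. They prove that, for suitable $M=o(N)$, the probabilities of two tied models converge to $1/2$.

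This leaves two basic questions open. The first is why one should resample at all. One could instead temper the marginal likelihoods, rescale Bayes factors by a standard error, or use predictive weights. The second is whether a better remedy would avoid the conservativeness of BayesBag, which Huggins and Miller suggest may be unavoidable. Answering either question requires a theorem about all methods in some natural class.

We take the class of methods that, like Bayes' rule, give the same answer to equivalent descriptions of a problem. Its definition does not mention resampling, averaging or posteriors. For finite alphabets and finite lists of strictly positive models, our contributions are:

1. We prove that every method in this class has the form (1). The result is stable under approximate invariance, with a constant that does not depend on $N$, and it covers dependent data.
2. For i.i.d. data, we determine up to constants what reproducibility costs within the class. The cost is paid in every correctly specified, conditionally i.i.d. problem.
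3. We show that, for nonnegative permutation-invariant weights, asymptotic unbiasedness at two-model ties forces the limit laws of Huggins and Miller for simple models, up to mixing over $M/N$.

Section 2 summarizes the results and earlier work. Section 3 gives the precise statements, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Summary of results

### 2.1 Theory

Consider two analysts with the same data and the same beliefs. Their descriptions of the problem might differ in three ways.

- One lists several models separately, while the other lists their prior mixture as a single model.
- One records an extra variable that has the same law, and is independent of the data, under every model.
- One uses a single category "other" for values that did not occur.

Bayes' rule gives the two analysts the same answer. So does every bagged posterior. Theorem 3.1 proves the converse: if none of these changes can move the output of a rule $R$ by more than $\varepsilon$, then there is one design $\nu$ such that

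$$
d_{\mathrm{TV}}(R,\,Q^*_\nu)\le 6\varepsilon \quad\text{in every problem.}
$$

The design draws at most $N$ observations, with repeats allowed. Theorem 3.2 gives the same conclusion for dependent models, where the designs include the block bootstrap. Theorem 3.3 treats continuous, exactly invariant rules that can see the parameter priors. The only new possibility there is that the weights are real numbers.

Questions about all invariant rules thus become questions about $\nu$. Let $S$ be the number of observations with nonzero weight. For permutation-invariant designs and i.i.d. data, Theorem 3.4 gives

$$
\frac{1}{\sqrt8}\,\mathbb E_\nu\sqrt{S/N}\;\le\;\sup\,\mathrm{sd}\{Q^*_\nu(m\mid X)\}\;\le\;\frac12\,\mathbb E_\nu\sqrt{S/N},
$$

where the supremum is over models and data distributions. The lower bound holds for all designs. Hence an invariant rule can be uniformly reproducible only by averaging posteriors that typically use $o(N)$ of the observations. Theorem 3.5 describes the behavior near ties.

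### 2.2 Methodology

For the bootstrap of size $M\le N$, the worst-case standard deviation lies between $0.22\sqrt{M/N}$ and $0.5\sqrt{M/N}$. A uniform guarantee of $\rho$ therefore requires $M$ to be at most of order $\rho^2N$. Tempering the likelihood by a fixed positive power has $S=N$, so its worst-case standard deviation is at least $1/\sqrt8$, however small the power.

The characterization also shows where to look for better methods. Proposition 3.6 gives a design that is stable at every fixed tie between simple models and, for bounded likelihood ratios, discards inferior models at the same exponential rate as Bayes. By Theorem 3.4, its stability cannot be uniform over problems.

### 2.3 Related work

Bagging (Breiman, 1996) was applied to posteriors by Waddell et al. (2002), Douady et al. (2003) and Bühlmann (2014). Huggins and Miller (2024) motivate it through Jeffrey conditionalization, with the empirical distribution substituted for the truth. That argument leads to the bagged posterior but does not exclude alternatives. Bissiri et al. (2016) derive loss-based updates, including tempering, from a different requirement, namely sequential coherence. We know of no earlier characterization of bagged posteriors.

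Our invariances are classical. The second and third are weak forms of the principles discussed by Birnbaum (1962) and Pratt (1962). The first is related to the marginalization property that characterizes linear opinion pools (Aczél and Wagner, 1980; McConway, 1981). In that literature the opinions to be pooled are given. Here the main step is to show that there is a panel of opinions, and that it consists of the posteriors on resampled datasets.

The closest mathematical work is in choice theory. Sandomirskiy and Tamuz (2025) characterize exponential tilting by its behavior on independent systems. Sandomirskiy et al. (2025) characterize mixed logit rules by invariance to irrelevant decisions. Theorem 3.3 is a statistical counterpart of the latter result, and we claim no novelty for its use of repeated products and de Finetti's theorem. Theorems 3.1 and 3.2 use a different argument, which needs no continuity, tolerates errors, and produces integer resampling. The weighted posteriors in Theorem 3.3 are related to those of Newton and Raftery (1994) and Miller and Dunson (2019).

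Soloff et al. (2024) prove that bagging is stable under deletion of an observation. Sun and Melikechi (2026) bound the agreement of bagged feature selectors across datasets, and show that error requirements limit the stability of any selector. Impagliazzo et al. (2022) show that replicability at level $\rho$ costs a factor of order $\rho^{-2}$ for testing a coin. Some problems need only a factor of about $\rho^{-1}$ (Liu and Ye, 2024; Diakonikolas et al., 2025). A loss in every problem, as in Theorem 3.4, should therefore not be expected without invariance.

The upper bound in Theorem 3.4 follows from Hoeffding (1948). The limit calculation in Theorem 3.5 is of the kind familiar for exchangeable bootstraps (Mason and Newton, 1992). What we add is that unbiasedness at ties forces the conditions under which that calculation applies.

## 3 Theory and methodology

### 3.1 Characterization of invariant rules

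**Problems and rules.** Fix $N\ge1$. A *model* on a finite alphabet $A$ is a law on $A^N$ that is a finite mixture of laws $\theta^{\otimes N}$, where each $\theta$ is a strictly positive distribution on $A$. By Carathéodory's theorem, every prior on such $\theta$ induces a law of this form. A model is *simple* if it has one component.

A *problem* $\mathcal P$ consists of an alphabet $A$, data $x\in A^N$, and a finite list $\mathfrak M$ of models $p(\cdot\mid m)$ with prior probabilities $Q_0(m)>0$. We record the list as the measures

$$
u_m=Q_0(m)\,p(\cdot\mid m),\qquad m\in\mathfrak M.
$$

A *rule* $R$ assigns to every problem a probability vector $R(\mathcal P)$ on $\mathfrak M$. No continuity or measurability is assumed.

**Three invariances.** We call $R$ *$\varepsilon$-invariant* if, in each of the following situations, the output in the new problem is within $\varepsilon$ in total variation of the stated vector. When $\varepsilon=0$ we call it *invariant*.

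- **(I1) Merging.** For a surjection $\phi:\mathfrak M\to\mathfrak M'$, replace the list by $u'_{m'}=\sum_{\phi(m)=m'}u_m$. The output should be the image of $R(\mathcal P)$ under $\phi$.
- **(I2) Irrelevant variables.** Take a model $d$ on an alphabet $B$ and any $z\in B^N$. Replace $A$ by $A\times B$, each $u_m$ by $u_m\otimes d$, and each $x_n$ by $(x_n,z_n)$. The output should be $R(\mathcal P)$.
- **(I3) Pooling unobserved values.** Take a surjection $\psi:A\to A'$ with $\psi^{-1}(\psi(x_n))=\{x_n\}$ for all $n$. Apply $\psi$ to every observation, both in the data and in the models. The output should be $R(\mathcal P)$.

Let $\mathcal W$ be the set of $w\in\{0,1,2,\dots\}^N$ with $\sum_n w_n\le N$. For $w\in\mathcal W$, the posterior $Q(\cdot\mid x_w)$ is determined by the problem. For $w=0$ it is the prior.

**Theorem 3.1.**

1. *For every design $\nu$ on $\mathcal W$, the rule $Q^*_\nu$ is invariant. Different designs give different rules.*
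2. *If $R$ is $\varepsilon$-invariant, there is a design $\nu$ on $\mathcal W$ such that $d_{\mathrm{TV}}\{R(\mathcal P),Q^*_\nu(\cdot\mid x)\}\le6\varepsilon$ for every problem $\mathcal P$.*

*In particular, the invariant rules are exactly the bagged posteriors.*

The proof is in Appendix A.2. It constructs a reference problem whose posterior reveals which resample it was given. The output of $R$ on that problem defines $\nu$. We then attach the reference problem to an arbitrary problem, and treat each of the two in turn as the irrelevant one.

A rule that is uniformly within $\delta$ of a bagged posterior is $2\delta$-invariant. So the distance from a rule to the nearest bagged posterior equals, up to constants, its largest violation of (I1)–(I3).

For $N\ge2$, none of the three conditions can be dropped.

- The rule proportional to $Q_0(m)\,p(x\mid m)^{1/2}$ violates only (I1).
- The bootstrap with $M$ equal to the number of distinct observed values violates only (I2).
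- Averaging $Q(\cdot\mid y)$ over datasets $y$ drawn i.i.d. from the prior predictive law of one observation violates only (I3). This rule ignores $x$ but is not the prior, so it is not a bagged posterior.

**Extension to dependent data.** Now let a model be any strictly positive law on $A^N$, such as that of a time series or a random field. Conditions (I1)–(I3) are unchanged. A *plan* is a vector $\sigma\in\{0,1,\dots,N\}^N$. The dataset $x_\sigma$ has $x_{\sigma_j}$ in position $j$ if $\sigma_j\ne0$, and position $j$ is missing if $\sigma_j=0$. Missing positions are summed out in $Q(\cdot\mid x_\sigma)$.

**Theorem 3.2.** *For rules defined on all problems with dependent models, Theorem 3.1 holds with $\nu$ a distribution on plans and $Q^*_\nu(m\mid x)=\sum_\sigma\nu(\sigma)Q(m\mid x_\sigma)$.*

Block bootstraps of length at most $N$ and subsampling of windows are both of this form.

**Extension to rules that use the parameter prior.** A power posterior can give different answers for two models that assign the same probability to every dataset of size $N$. It is therefore not a rule in the sense above. The same is true of a bootstrap with $M>N$.

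To include these methods, define a *parametrized problem* by recording, for each $m$, a finitely supported measure $\Pi_m$ on strictly positive distributions $\theta$, with total mass $Q_0(m)$. Merging adds these measures. An irrelevant variable has its own independent, finitely supported prior. Pooling acts on each $\theta$. For $w\in\mathbb R^N$, put

$$
Q(m\mid x_w)\;\propto\;\int\prod_{n=1}^N\theta(x_n)^{w_n}\,\Pi_m(d\theta),
$$

and read (1) as an integral. Call a rule *continuous* if, on lists of simple models with fixed alphabet and data, it is continuous in the prior probabilities and the distributions.

**Theorem 3.3.** *A rule on parametrized problems is invariant and continuous if and only if it equals $Q^*_\nu$ for a Borel probability measure $\nu$ on $\mathbb R^N$.*

The proof is in Appendix A.3.

### 3.2 The price of reproducibility

We return to conditionally i.i.d. models. Define the *instability* $I(R)$ as the supremum of the standard deviation of the probability that $R$ gives to a model. The supremum is over all alphabets, lists and priors, and all distributions $P$ of i.i.d. data. By (I1), for invariant rules this also covers sets of models, and hence inclusion probabilities and clade probabilities.

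To measure accuracy under correct specification, fix a list, draw $m$ from $Q_0$, and draw the data from model $m$. Let $\mathrm{err}(R)$ be the expected mass that $R$ gives to models other than $m$. For $s\ge0$, let $e(s)$ be the least probability of misidentifying $m$ that any procedure can achieve from $\min(\lfloor s\rfloor,N)$ observations.

**Theorem 3.4.** *Let $\nu$ be a design as in Theorem 3.1 or 3.3, let $S=\#\{n:w_n\ne0\}$, and let $0<\rho\le1/2$.*

1. *$I(Q^*_\nu)\ge 8^{-1/2}\,\mathbb E_\nu\sqrt{S/N}$. If $\nu$ is permutation invariant, then also $I(Q^*_\nu)\le\frac12\mathbb E_\nu\sqrt{S/N}$.*
2. *If $I(Q^*_\nu)\le\rho$, then $\mathrm{err}(Q^*_\nu)\ge\frac12\,e(32\rho^2N)$ for every list and prior.*
3. *Subsampling $\lfloor4\rho^2N\rfloor$ observations without replacement has instability at most $\rho$. Its error is at most $2\,e(4\rho^2N)$ for every list and prior.*

The proof is in Appendix A.4. Combining it with Theorem 3.1, every $\varepsilon$-invariant rule satisfies

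$$
\mathrm{err}(R)\ \ge\ \tfrac12\,e\big(32\{I(R)+6\varepsilon\}^2N\big)-6\varepsilon .
$$

Thus the conservativeness observed by Huggins and Miller is necessary for any rule that is invariant and uniformly reproducible. Plain subsampling is optimal in this class, up to constants, in all problems at once.

For the bootstrap of size $M\le N$, we have $S\le M$ and $\mathbb E S\ge(1-e^{-1})M$. Hence $\mathbb E\sqrt S\ge(1-e^{-1})\sqrt M$, which gives the constants in Section 2.2.

### 3.3 Asymptotic analysis

Two simple models $\theta_1,\theta_2$ are *tied* under $P$ if $\log\{\theta_1(X)/\theta_2(X)\}$ has mean zero and positive variance for $X\sim P$. Call a sequence of rules $R_N$ *neutral* if $\mathbb E R_N(m_1)\to1/2$ at every tie and for every prior. This is a weak requirement: the usual posterior satisfies it.

For a weight vector $w$ with mean $\bar w$, let

$$
c(w)=\frac{\bar w^2}{N^{-1}\sum_n(w_n-\bar w)^2}\in[0,\infty],\qquad c(0)=0.
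$$

This quantity plays the role of $M/N$. Let $\Phi_\Sigma$ be the distribution function of $\mathcal N(0,\Sigma)$.

**Theorem 3.5.** *Let $R_N=Q^*_{\nu_N}$, where $\nu_N$ is a permutation-invariant distribution on $[0,\infty)^N$.*

1. *The sequence is neutral if and only if $\|w\|_2\to\infty$ and $\|w\|_\infty/\|w\|_2\to0$ in $\nu_N$-probability.*
2. *Suppose it is neutral and $c(w)$ converges in distribution to a random variable $c\in[0,\infty]$. Take i.i.d. data, a fixed prior, and $K\ge2$ simple models that may depend on $N$. Let $Z_{Nn}\in\mathbb R^{K-1}$ be the log-likelihood ratios of $m_1$ against the other models at $X_n$. Assume that the $Z_{Nn}$ are uniformly bounded, that $N^{1/2}\mathbb EZ_{N1}\to\mu$, and that $\mathrm{Cov}(Z_{N1})\to\Sigma$ with $\Sigma$ positive definite. Then*
$$
R_N(m_1)\xrightarrow{\mathcal D}h(W),\qquad W\sim\mathcal N(\mu,\Sigma),\qquad h(y)=\mathbb E_c\,\Phi_\Sigma(c^{1/2}y).
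$$
*For $c=\infty$, the integrand is the indicator that all coordinates of $y$ are positive.*
3. *A neutral sequence satisfies $R_N(m_1)\to1/2$ in probability at every two-model tie if and only if $c(w)\to0$ in probability.*

The proof is in Appendix A.5. The convergence of $c(w)$ required in part 2 always holds along subsequences. A constant finite $c$ gives the BayesBag limit of Huggins and Miller, and $c=\infty$ gives their limit for the usual posterior.

The theorem also rules out a natural goal. When $\mu=0$, every neutral sequence covered by the theorem has $\mathbb ER_N(m_1)\to\Phi_\Sigma(0)$. For three tied models this equals $\frac14+\frac1{2\pi}\arcsin\gamma$, where $\gamma$ is the correlation of the two log-likelihood ratios. So no such sequence gives probability $1/3$ to each model at all three-way ties. Moreover, an optimal model can receive arbitrarily little mass, whichever neutral design is used.

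### 3.4 A design that keeps the Bayesian rate

Theorem 3.4 concerns stability that is uniform over problems. If stability is needed only at each fixed tie, one can keep almost all the data and obtain the required variability from a few heavily repeated observations.

**Proposition 3.6.** *Let $H=\lceil\sqrt N\rceil$, and let $k\to\infty$ be integers with $k=o(\sqrt N)$. Give weight $H+1$ to $k$ observations chosen uniformly at random, weight $0$ to another $kH$ chosen in the same way, and weight $1$ to the rest. For large $N$, this defines an invariant rule $R_N$ with the following properties.*

1. *$R_N(m_1)\to1/2$ in probability at every two-model tie.*
2. *If $|\log\{\theta(a)/\theta'(a)\}|\le b$ for all symbols $a$ and all components $\theta,\theta'$ of the listed models, then for every $x$ and $m$,*
$$
|\log R_N(m)-\log Q(m\mid x)|\le2bkH .
$$

For fixed $b$ the last bound is $o(N)$. A model whose posterior probability decays exponentially therefore has the same exponent under $R_N$.

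## 4 Discussion

For discrete data, a method of assigning model probabilities either depends on how the problem is described or is a bagged posterior. If it is invariant and also uniformly reproducible, its resamples must typically omit almost all of the observations.

The results have three limitations. First, the invariances are required on all problems, including the extreme reference problems used in the proofs. A method designed for one family of models need not obey the conclusions, and an analyst may reasonably give up an invariance, for example to choose $M$ from the data. Second, continuous observations are covered only after rounding to a finite alphabet. Third, Theorem 3.2 identifies the invariant rules for dependent data, but does not say which design suits a given form of dependence. That question and the finite-sample performance of the design in Proposition 3.6 remain open.

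## Appendix A: Proofs

### A.1 Randomized merging

Let $a(m\mid v)$ be a Markov kernel from a finite set $V$ to $\mathfrak M$, such that each $m$ has $a(m\mid v)>0$ for some $v$. For a probability vector $\lambda$ on $V$, write $(a\lambda)(m)=\sum_va(m\mid v)\lambda(v)$. For a problem $\mathcal S$ with list $(t_v)_{v\in V}$, let $a\mathcal S$ be the problem with the same data and the list $\big(\sum_va(m\mid v)t_v\big)_{m\in\mathfrak M}$.

**Lemma A.1.** *If $R$ satisfies (I1) with tolerance $\varepsilon$, then $d_{\mathrm{TV}}\{R(a\mathcal S),aR(\mathcal S)\}\le2\varepsilon$. This holds for all three kinds of problem in Section 3.1.*

*Proof.* For each $v$, partition the circle $\mathbb R/\mathbb Z$ into half-open arcs $I_{v,m}$ of lengths $a(m\mid v)$. Fix an integer $k\ge1$. Cut the circle at all endpoints of the rotated arcs $I_{v,m}+j/k$, $0\le j<k$. This gives finitely many half-open arcs $J$, of lengths $|J|>0$. Let $\mathcal F$ be the problem with one model $|J|\,t_v$ for each pair $(v,J)$.

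Merging $\mathcal F$ by $(v,J)\mapsto v$ gives $\mathcal S$. So the $v$-marginal $\lambda$ of $R(\mathcal F)$ is within $\varepsilon$ of $R(\mathcal S)$.

Let $\phi_j(v,J)$ be the unique $m$ with $J\subseteq I_{v,m}+j/k$. Merging $\mathcal F$ by $\phi_j$ gives $a\mathcal S$, whatever the value of $j$. Hence $R(a\mathcal S)$ is within $\varepsilon$ of the image of $R(\mathcal F)$ under each $\phi_j$, and so within $\varepsilon$ of the average of these $k$ images.

For fixed $(v,J)$, the fraction of $j$ with $\phi_j(v,J)=m$ is within $1/k$ of $a(m\mid v)$. The average image is therefore within $|\mathfrak M|/k$ of $a\lambda$. Kernels contract total variation, so the distance in the statement is at most $2\varepsilon+|\mathfrak M|/k$. Let $k\to\infty$. ∎

### A.2 Proof of Theorems 3.1 and 3.2

We treat both theorems together. In the dependent case, identify a plan $\sigma$ with the integer array $w_{jn}=1(\sigma_j=n)$, $1\le j,n\le N$, and let $\mathcal W$ be the set of these arrays. In both cases, $|w|$ denotes the sum of the entries of $w$.

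Given data and a measure $t$, write $t[w]$ for the mass that $t$ assigns to the observed entries of the resample $w$. With $u=\sum_mu_m$, we have

$$
Q(m\mid x_w)=u_m[w]/u[w].
$$

This ratio adds under merging. Under (I2), its numerator and denominator are both multiplied by $d[w]$. Under (I3), neither changes. Thus every bagged posterior is invariant.

*Step 1: the reference problem.* Let $B=\{0,1,\dots,N\}$ and $z=(1,\dots,N)$. For $\beta>0$, put $\kappa=e^{-\beta N}/(2N)$. The problem $\mathcal D_\beta$ has alphabet $B$, data $z$, and one model for each $v\in\mathcal W$, with prior probability $\pi_v\propto\exp(-\beta\|v\|_2^2/2)$.

For Theorem 3.1, model $v$ is i.i.d. and gives probability $\kappa e^{\beta v_n}$ to each symbol $n\ge1$. For Theorem 3.2, its coordinates are independent, and coordinate $j$ gives probability $\kappa e^{\beta v_{jn}}$ to each symbol $n\ge1$. The remaining probability, which is at least $1/2$, goes to the symbol $0$.

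Let $d_v$ be $\pi_v$ times the law of model $v$, and let $d=\sum_vd_v$. In both cases $d_v[w]=\pi_v\kappa^{|w|}e^{\beta\langle v,w\rangle}$, so

$$
T_\beta(w,v):=\frac{d_v[w]}{d[w]}=\frac{\exp(-\beta\|v-w\|_2^2/2)}{\sum_{v'}\exp(-\beta\|v'-w\|_2^2/2)} .
$$

The stochastic matrix $T_\beta$ tends to the identity as $\beta\to\infty$. The output of $Q^*_\nu$ on $\mathcal D_\beta$ therefore tends to $\nu$. This completes part 1.

Now let $R$ be $\varepsilon$-invariant. Since $\mathcal W$ is finite, there is a sequence $\beta\to\infty$ along which $R(\mathcal D_\beta)$ converges to a design $\nu$. We fix this sequence and this design before considering any other problem.

*Step 2: a kernel from resamples to models.* Take any problem $\mathcal P$, with list $(u_m)$ and data $x$. For large $\beta$ the matrix $T_\beta$ is invertible, so there are unique numbers $a_\beta(m\mid v)$ with

$$
Q(m\mid x_w)=\sum_vT_\beta(w,v)\,a_\beta(m\mid v)\qquad\text{for all }w\in\mathcal W. \tag{2}
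$$

Summing over $m$ and using $T_\beta^{-1}\mathbf 1=\mathbf 1$ gives $\sum_ma_\beta(m\mid v)=1$. Moreover, $a_\beta(m\mid v)\to Q(m\mid x_v)>0$. Hence $a_\beta$ is a strictly positive Markov kernel for large $\beta$. Multiplying (2) by $u[w]\,d[w]$ gives

$$
u_m[w]\,d[w]=\sum_va_\beta(m\mid v)\,d_v[w]\,u[w]. \tag{3}
$$

*Step 3: two descriptions of one problem.* Form $\mathcal P'$ from $\mathcal P$ in two moves. First add the irrelevant variable with law $d$ and data $z$. Then map each pair $(x_n,n)$ to $n$, and every other pair to $0$. The second move is allowed by (I3), because the pairs $(x_n,n)$ are distinct and are exactly the observed values.

Form $\mathcal D'_\beta$ from $\mathcal D_\beta$ in the same way. Add the irrelevant variable with law $u$ and data $x$, then map $(n,x_n)$ to $n$ and every other pair to $0$. By (I2) and (I3),

$$
d_{\mathrm{TV}}\{R(\mathcal P'),R(\mathcal P)\}\le2\varepsilon,\qquad d_{\mathrm{TV}}\{R(\mathcal D'_\beta),R(\mathcal D_\beta)\}\le2\varepsilon. \tag{4}
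$$

Both new problems have alphabet $B$ and data $z$. Model $m$ of $\mathcal P'$ has resample masses $u_m[w]\,d[w]$. Model $v$ of $\mathcal D'_\beta$ has resample masses $d_v[w]\,u[w]$.

With data $z$, the masses $(t[w])_{w\in\mathcal W}$ determine the measure $t$ on $B^N$, where $t$ is exchangeable in the case of Theorem 3.1. To see this, write the indicator of a point of $B^N$ as a product over coordinates, and substitute

$$
1(y_j=0)=1-\sum_{n=1}^N1(y_j=n).
$$

On expanding, each term fixes some coordinates at nonzero symbols and leaves the others free. Its integral is therefore one of the $t[w]$.

It follows from (3) that $\mathcal P'$ and $a_\beta\mathcal D'_\beta$ are the same problem.

*Step 4: conclusion.* Lemma A.1 and (4) give

$$
d_{\mathrm{TV}}\{R(\mathcal P),\,a_\beta R(\mathcal D_\beta)\}\le2\varepsilon+2\varepsilon+2\varepsilon.
$$

Along the chosen sequence, $a_\beta R(\mathcal D_\beta)$ converges to $\sum_v\nu(v)Q(\cdot\mid x_v)=Q^*_\nu(\cdot\mid x)$. ∎

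### A.3 Proof of Theorem 3.3

We use the following form of Geiger et al. (2006, Theorem 3.2). Let $\ell_1,\dots,\ell_J\in\mathbb Q^N$, and let $f\in[0,\infty)^J$ be nonzero. Write $f^\alpha=\prod_jf_j^{\alpha_j}$. Suppose that $f^\alpha=f^{\alpha'}$ for all nonnegative integer vectors $\alpha,\alpha'$ with

$$
\sum_j\alpha_j=\sum_j\alpha'_j,\qquad\sum_j\alpha_j\ell_j=\sum_j\alpha'_j\ell_j. \tag{5}
$$

Then $f/\sum_jf_j$ is a limit of probability vectors proportional to $(e^{\langle w,\ell_j\rangle})_j$, $w\in\mathbb R^N$. Their statement is for nonnegative integer matrices with equal column sums. This form follows by scaling, shifting and appending a row.

Each weighted posterior is invariant and continuous. Hence so is $Q^*_\nu$, by dominated convergence. For the converse, let $R$ be invariant and continuous.

*Step 1: canonical problems.* Call a problem *canonical* if it has alphabet $B$, data $z$ and only simple models. It is described by prior probabilities $\pi_j$ and vectors $\ell_j=(\log\theta_j(n))_{n=1}^N$. Its weighted posterior is $q_w(j)\propto\pi_je^{\langle w,\ell_j\rangle}$.

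Any problem can be made canonical by splitting its models into their components, adding an irrelevant uniform variable on $B$ with data $z$, and pooling as in Appendix A.2. It therefore suffices to prove $R=Q^*_\nu$ on canonical problems.

Define the product of two canonical problems as the canonical problem with priors $\pi_j\pi'_k$ and vectors $\ell_j+\ell'_k$. Merging it over $k$ gives the first problem, with the second added as an irrelevant variable and unobserved values pooled. The same holds with the roles reversed. So the marginals of $R$ on a product are its values on the factors. This is also true of $q_w$.

*Step 2: one rational problem.* Let $\mathcal P$ be canonical with rational $\ell_j$, and let $\mathcal P^k$ be its $k$-fold product. By (I1) and Step 1, the laws $R(\mathcal P^k)$ are exchangeable and consistent. By de Finetti's theorem, there is a random probability vector $\lambda$ with

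$$
R(\mathcal P^k)(j_1,\dots,j_k)=\mathbb E(\lambda_{j_1}\cdots\lambda_{j_k})\qquad\text{for all }k.
$$

Tuples with the same sum $\ell_{j_1}+\dots+\ell_{j_k}$ represent identical distributions. Merge such tuples, and then split them again using Lemma A.1. This shows that $R$ gives them probabilities in proportion to their priors.

Put $f_j=\lambda_j/\pi_j$. We have shown that $\mathbb Ef^\alpha=\mathbb Ef^{\alpha'}$ whenever (5) holds. Applying this to $2\alpha$, $\alpha+\alpha'$ and $2\alpha'$ gives $\mathbb E(f^\alpha-f^{\alpha'})^2=0$. There are countably many such relations, so almost surely $f$ satisfies all of them. By the quoted theorem, $\lambda$ lies almost surely in the closure of $\{q_w\}$. Hence $R(\mathcal P)=\mathbb E\lambda$ lies in the closed convex hull of $\{q_w\}$.

*Step 3: a common design.* Enumerate the canonical problems with rational $\pi_j$ and $\ell_j$, up to relabeling of the models. Apply Step 2 to the product of the first $k$ of them. This yields a finitely supported $\nu_k$ such that $Q^*_{\nu_k}$ is within $1/k$ of $R$ on each of those $k$ problems.

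We show that $(\nu_k)$ is tight. Fix a rational $\eta\in(0,1)$, and let $\ell_0=-(N+1)\mathbf 1$. Consider the canonical problem that gives prior $1-\eta$ to $\ell_0$, and prior $\eta/(2N)$ to each of the $2N$ vectors obtained by changing one coordinate of $\ell_0$ by $\pm\delta$.

At $\delta=0$, Lemma A.1 shows that $R$ gives probability $1-\eta$ to the first model. By continuity, it gives at least $1-2\eta$ for some rational $\delta\in(0,1)$. The weighted posterior of the first model is at most $(2N/\eta)e^{-\delta\|w\|_\infty}$. This is below $1/2$ when $\|w\|_\infty>L$, for a suitable $L$. Therefore $\limsup_k\nu_k(\|w\|_\infty>L)\le4\eta$, which proves tightness.

Let $\nu$ be a weak limit of a subsequence. Since $q_w$ is bounded and continuous in $w$, we have $R=Q^*_\nu$ on every rational canonical problem. These problems are dense, so continuity gives equality on all canonical problems. ∎

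### A.4 Proof of Theorem 3.4

*Part 1, upper bound.* Fix $w$ with $s$ nonzero entries. The average of $Q(m\mid X_w)$ over permutations of $w$ is a U-statistic of order $s$ with a kernel in $[0,1]$. Its variance is at most $s/N$ times the variance of the kernel (Hoeffding, 1948), and so at most $s/(4N)$. Integrate over $\nu$ and apply Minkowski's inequality.

*Part 1, lower bound.* Let $C=\{\pm1,\dots,\pm L\}$. Use the alphabet $C\cup\{0\}$, and let $P$ be uniform on $C$. For $v\in\{-1,0,1\}^C$, put $\theta_v(a)=e^{\beta(v_a-1)}/(4L)$ for $a\in C$, with the remaining mass at $0$. Give $\theta_v$ prior mass proportional to $\exp(-\sqrt\beta\sum_a|v_a|)$. Assign the fraction

$$
g(v)=\tfrac12+\tfrac12\,\mathrm{sign}\Big(\sum_{a\in C}|v_a|\,\mathrm{sign}(a)\Big)
$$

of this mass to model $m_1$ and the rest to $m_2$, where $\mathrm{sign}(0)=0$.

Given data in $C^N$ and weights $w$, let $\omega_a=\sum_{n:X_n=a}w_n$. The weighted posterior of $v$ is proportional to

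$$
\prod_{a\in C}\exp\big(\beta\omega_av_a-\sqrt\beta\,|v_a|\big).
$$

As $\beta\to\infty$, it concentrates at $v=\mathrm{sign}(\omega)$. Let $\xi_n=\mathrm{sign}(X_n)$, so that the $\xi_n$ are independent fair signs. If the observations are distinct, dominated convergence gives

$$
Q^*_\nu(m_1\mid X)\ \longrightarrow\ F:=\tfrac12+\tfrac12\int\mathrm{sign}\Big(\sum_{n:w_n\ne0}\xi_n\Big)\,\nu(dw).
$$

The observations are distinct with probability tending to one as $L\to\infty$. Hence $I(Q^*_\nu)\ge\mathrm{sd}(F)$. By Cauchy–Schwarz,

$$
\mathrm{sd}(F)\ge\mathrm{Cov}\Big(F,\ N^{-1/2}\sum_n\xi_n\Big)=\frac1{2\sqrt N}\int\mathbb E\Big|\sum_{n:w_n\ne0}\xi_n\Big|\,\nu(dw).
$$

A sum of $s$ independent fair signs has mean absolute value at least $\sqrt{s/2}$ (Szarek, 1976). This gives the lower bound.

*Part 2.* By part 1, $\mathbb E_\nu\sqrt S\le\rho\sqrt{8N}$. Markov's inequality then gives $\nu(S\le32\rho^2N)\ge1/2$. For fixed $w$, drawing a model from $Q(\cdot\mid X_w)$ is a procedure that uses $S$ observations. By exchangeability, its error probability is at least $e(S)$. Since $e$ is nonincreasing,

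$$
\mathrm{err}(Q^*_\nu)\ge\mathbb E_\nu\,e(S)\ge\tfrac12\,e(32\rho^2N).
$$

This argument is valid for every $\rho\ge0$, as needed for the display following the theorem.

*Part 3.* The instability bound follows from part 1. Let $M=\lfloor4\rho^2N\rfloor$, and let $q$ be the posterior from $M$ observations. The error of subsampling is

$$
\mathbb E\Big\{1-\sum_mq(m)^2\Big\}\le\mathbb E\big\{1-\max_mq(m)^2\big\}\le2\,\mathbb E\big\{1-\max_mq(m)\big\}=2e(M).\qquad∎
$$

### A.5 Proof of Theorem 3.5

For $w\ne0$, put $a=w/\|w\|_2$ and $r=N^{-1/2}\sum_na_n\in[0,1]$. Then $c(w)=r^2/(1-r^2)$. We refer to the two limits in part 1 as the *weight conditions*. Let $g(t)=1/(1+e^{-t})$.

*Step 1: neutrality forces $\|w\|_2\to\infty$.* Every nonconstant, finitely supported, mean-zero variable $Z$ is the log-likelihood ratio at some tie. To construct the tie, use one symbol for each value $t$ of $Z$. Give it probabilities $\kappa e^t$ and $\kappa$ under the two models, with $\kappa$ small. Put the remaining mass on an extra symbol of $P$-probability zero.

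Take $Z$ to be a fair sign, and take the prior log-odds to be $1$. The sum $U=\sum_nw_nZ_n$ is symmetric, so

$$
\mathbb ER_N(m_1)-\tfrac12=\tfrac12\,\mathbb E\{g(U+1)-g(U-1)\}.
$$

The integrand is positive and continuous. If $\|w\|_2\le L$, then $|U|\le2L$ with conditional probability at least $3/4$. Neutrality therefore implies $\nu_N(\|w\|_2\le L)\to0$ for every $L$. In particular, the event $w=0$ can be ignored below.

*Step 2: neutrality forces $\|a\|_\infty\to0$.* Let $Z$ be a standard normal variable plus an independent centered Poisson variable of rate $1/4$. For a fixed nonnegative unit vector $a$, put $V=\sum_na_nZ_n$ and $\tau=\sum_na_n^3\le1$. The characteristic function of $V$ is

$$
\exp\{-t^2/2-C(t)/4-iD(t)/4\},
$$

where $C(t)=\sum_n(1-\cos a_nt)$ and $D(t)=\sum_n(a_nt-\sin a_nt)$.

For $t\ge0$, we have $0\le C(t)\le t^2/2$ and $0\le D(t)\le\tau t^3/6$. For $0\le t\le1$, we also have $D(t)\ge\tau t^3/7$. Fourier inversion and the inequality $\sin y\ge y-y^3/6$ for $y\ge0$ give

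$$
\begin{aligned}
\tfrac12-\mathbb P(V>0)&=\frac1\pi\int_0^\infty e^{-t^2/2-C(t)/4}\,\frac{\sin\{D(t)/4\}}t\,dt\\
&\ge\frac1\pi\Big\{\frac{\tau}{84e}-\frac{\tau^3}{6\cdot24^3}\int_0^\infty t^8e^{-t^2/2}dt\Big\}\ \ge\ \frac\tau{2000}.
\end{aligned}\tag{6}
$$

The last step uses the value $105\sqrt{\pi/2}<132$ of the integral.

Fix $\eta\in(0,1)$. Let $Z'$ be a conditional expectation of $Z$ on a finite partition, chosen so that $\mathbb E(Z-Z')^2\le\eta^3$. Then $Z'$ defines a tie. With $V'=\sum_na_nZ'_n$, Chebyshev's inequality gives $\mathbb P(|V-V'|>\eta)\le\eta$. The density of $V$ is at most $(2\pi)^{-1/2}$. So for equal priors and fixed $w$, (6) gives

$$
\mathbb E\,g(\|w\|_2V')\le\mathbb P(V>-2\eta)+\eta+e^{-\eta\|w\|_2}\le\frac12-\frac\tau{2000}+2\eta+e^{-\eta\|w\|_2}.
$$

Average over $\nu_N$. Neutrality and Step 1 yield $\limsup_N\mathbb E\tau\le4000\eta$. Since $\eta$ is arbitrary and $\|a\|_\infty^3\le\tau$, the second weight condition follows.

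*Step 3: the limit law under the weight conditions.* We use two independent copies of the weights, as in Hoeffding (1952). Let $w,w'$ be independent draws from $\nu_N$, with corresponding $a,r$ and $a',r'$. Put

$$
W_N=N^{-1/2}\sum_nZ_{Nn},\qquad V_N=\sum_na_nZ_{Nn},\qquad V'_N=\sum_na'_nZ_{Nn}.
$$

The vectors $a-rN^{-1/2}\mathbf 1$ and $a'-r'N^{-1/2}\mathbf 1$ have sum zero and norm at most one. They are independent and permutation invariant, so

$$
\mathbb E(\langle a,a'\rangle-rr')^2\le1/(N-1).
$$

Fix vectors $t_0,t_1,t_2$, and put $s_n=N^{-1/2}t_0+a_nt_1+a'_nt_2$. Given the weights, the joint characteristic function of $(W_N,V_N,V'_N)$ at $(t_0,t_1,t_2)$ equals

$$
\exp\Big\{i\sum_n\langle s_n,\mathbb EZ_{N1}\rangle-\tfrac12\sum_ns_n^\top\mathrm{Cov}(Z_{N1})s_n\Big\}+O\Big(\sum_n\|s_n\|_2^3\Big),
$$

because the $Z_{Nn}$ are uniformly bounded. The remainder tends to zero in probability by the second weight condition. Taking expectations,

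$$
(W_N,V_N,V'_N)\xrightarrow{\mathcal D}(W,V,V'):=\big(W,\ rW+\sqrt{1-r^2}\,G,\ r'W+\sqrt{1-r'^2}\,G'\big).
$$

In the limit, $r$ and $r'$ are distributed as $\sqrt{c/(1+c)}$, read as $1$ when $c=\infty$. The vectors $G,G'$ are $\mathcal N(0,\Sigma)$, and $W,G,G',r,r'$ are independent. Given $W$, the vectors $V$ and $V'$ are independent, and $\mathbb P(V>0\mid W)=h(W)$.

The weighted posterior of $m_1$ is

$$
q_w=\Big\{1+\sum_{k=1}^{K-1}\frac{Q_0(m_{k+1})}{Q_0(m_1)}\,e^{-\|w\|_2V_{N,k}}\Big\}^{-1}.
$$

Since $\|w\|_2\to\infty$ and no coordinate of $V$ has an atom at zero, $q_w-1(V_N>0)\to0$ in probability. The function $h$ is bounded, and it is continuous off the coordinate hyperplanes. Therefore

$$
\begin{aligned}
\mathbb E\{R_N(m_1)-h(W_N)\}^2&=\mathbb E\big[\{q_w-h(W_N)\}\{q_{w'}-h(W_N)\}\big]\\
&\to\mathbb E\big[\{1(V>0)-h(W)\}\{1(V'>0)-h(W)\}\big]=0.
\end{aligned}
$$

Since $h(W_N)$ converges in distribution to $h(W)$, this and Steps 1 and 2 prove part 2.

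*Step 4: the remaining claims.* Assume the weight conditions. Every subsequence has a further subsequence along which $c(w)$ converges in distribution in $[0,\infty]$. At a two-model tie, Step 3 applies along it with $\mu=0$, and $\mathbb Eh(W)=1/2$ by symmetry. So the sequence is neutral, which completes part 1.

Finally, $h$ is identically $1/2$ if $c=0$ almost surely. Otherwise $h(y)>1/2$ for all $y>0$. Applying this along subsequences proves part 3. ∎

### A.6 Proof of Proposition 3.6

For large $N$ we have $k(H+1)\le N$, so the design exists. Its weights are nonnegative integers with sum $N$, so the rule is invariant by Theorem 3.1.

Since $\|w\|_2^2\ge k(H+1)^2\ge kN$, we have $\|w\|_\infty/\|w\|_2\le k^{-1/2}$ and $r^2=N/\|w\|_2^2\le1/k$. Part 1 now follows from parts 1 and 3 of Theorem 3.5.

Reweighting multiplies the likelihood of a component $\theta$ by $\prod_n\theta(x_n)^{w_n-1}$. The ratio of these factors for any two components is at most $\exp(b\sum_n|w_n-1|)=e^{2bkH}$. Hence

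$$
e^{-2bkH}\le\frac{Q(m\mid x_w)}{Q(m\mid x)}\le e^{2bkH}.
$$

Averaging over $w$ gives part 2. ∎
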